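\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calO}{\mathcal O}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\veps}{\varepsilon}
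\newcommand{\ol}{\overline}
\newcommand{\ti}{\tilde}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Quadratic storage functions in infinite dimensions]{A sharp regularity threshold for the existence of quadratic storage functions in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a linear system on a Hilbert space that has a storage function for a linear-quadratic supply rate also has a quadratic one, given by a bounded operator. We prove that it does whenever some storage function has a Lipschitz continuous gradient near the steady state. No controllability, stabilizability or definiteness is required. This regularity assumption is sharp: for every modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, there is an approximately controllable and observable conservative system with one input and two outputs that has a strongly convex storage function with $\omega$-continuous gradient on the unit ball, but no quadratic one. For uncontrolled conservative systems with sparse discrete spectrum and purely quadratic supply, we show that less regularity suffices. Finally, a Lipschitz continuous gradient does not ensure that boundedness from below can be retained.
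\end{abstract}

\maketitle

\section{Introduction}
A system is dissipative in the sense of Willems \cite{Will72a} if it has a storage function, that is, a function of the state whose increase along trajectories is bounded by the supplied energy. For controllable finite-dimensional linear systems with quadratic supply rate, the storage function can always be taken quadratic \cite{Will71,Will72b}. This theorem turns the search for an unknown function into a linear matrix inequality, and much of the practical use of dissipativity rests on it.

In optimal control the supply rate is given by the stage cost, and strict dissipativity is the standard hypothesis for the turnpike property and for the stability of economic model predictive control \cite{AnAR12,Grue22}. For linear-quadratic optimal control problems (OCPs) with additional linear terms in the cost, it was characterized in finite dimensions in \cite{GruG18,GruG21}. Following first results in \cite{GrMS21}, Gr\"une, Philipp and Schaller \cite{GPS} characterized strict pre-dissipativity on Hilbert spaces by an algebraic condition and a Lyapunov-like inequality, and they connected the inequality with exponential detectability. Their definition admits all $C^1$ storage functions, while their characterization concerns those of the form $\<Px,x\>+2\Re\<w,x\>$ with a bounded operator $P$. As in \cite{GPS}, we reserve the word \emph{quadratic} for such functions. Whether an operator inequality captures dissipativity itself thus depends on whether Willems' theorem survives in infinite dimensions.

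Positive answers are known under additional hypotheses. The frequency theorem yields bounded operators $P$ under exact controllability, or under exponential stabilizability together with a strict frequency condition \cite{LikY77,LouW91}. For the supply rate $\|u\|^2-\|y\|^2$ and non-negative storage functions, one obtains quadratic forms, possibly unbounded, from the available storage \cite{ArKP06,BaGH18,BaHK21}. Dissipation inequalities with quadratic forms as storage functions are studied in great generality in \cite{Reis25,HasR26}. Many problems meet neither kind of hypothesis. An infinite-dimensional conservative system with finitely many bounded actuators and sensors is neither exponentially stabilizable nor exponentially detectable \cite{Gibs80}, and turnpike estimates for weakly controlled or observed systems are sought in weaker norms \cite{HanZ22,ZuyT26}. On the negative side, there are stable semigroups without a \emph{coercive} quadratic Lyapunov function \cite{Pack69,Cher76,MirS26}. In those examples quadratic storage functions do exist, and only a lower bound is lost. Gaps between regularity classes of storage functions for nonlinear finite-dimensional systems were found in \cite{RosS00}.

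In this work we show that Willems' theorem fails on Hilbert spaces for $C^1$ storage functions, and we determine the modulus of continuity of the gradient that restores it. If one storage function has a Lipschitz continuous gradient near the steady state, then a quadratic storage function exists, for every generator and every bounded linear-quadratic cost. No modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$ has this property. The counterexamples have the convex cost $|\<x,c\>|^2+|u|^2$ and can be built on the wave equation in a square. Their dissipation is measured by a scalar output or by a weaker norm, and not by the norm of the state space as in \cite{GPS}.

Section~\ref{sec:prob} contains the notation and the problem class. In Section~\ref{sec:pos} we prove the positive result, Theorem~\ref{t:pos}, and in Section~\ref{sec:neg} its sharpness, Theorem~\ref{t:neg}. Section~\ref{sec:sparse} treats uncontrolled conservative systems with purely quadratic cost. There we show that in dimension $n$ the passage to a quadratic storage function costs a factor of exact order $\sqrt n$ (Theorem~\ref{t:sqrt}), and that less regularity suffices if the spectrum is discrete and sparse (Theorem~\ref{t:sparse}). For two coupled strings, we find that continuous storage functions yield dissipation with a loss of $1/3$ of a derivative, while quadratic ones lose $1/2$. In Section~\ref{sec:sign} we show in Theorem~\ref{t:sign} that the positive result does not carry over from pre-dissipativity to dissipativity.

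\section{Generalized linear-quadratic problems and their storage functions}
\label{sec:prob}
We first fix our conventions and then introduce the problem class.

\smallskip
\textbf{Notation.} Hilbert spaces are complex, and scalar products are linear in the first argument. We write $L(\calH_1,\calH_2)$ for the bounded linear operators, $L(\calH):=L(\calH,\calH)$, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $[X,Y]:=XY-YX$, and $\EE$ for expectation. The class $\calK$ consists of the continuous, strictly increasing functions $[0,\infty)\to[0,\infty)$ that vanish at zero.

Derivatives of a function $V:\calH\to\R$ are Fr\'echet derivatives over $\R$, and the gradient is defined by $V'(x)h=\Re\<h,\nabla V(x)\>$. An inequality such as $V''(x)\le\lambda$ means $V''(x)(h,h)\le\lambda\|h\|^2$ for all $h$. A function is \emph{quadratic} if, up to a constant, it equals
$$
V_{P,w}(x):=\<Px,x\>+2\Re\<w,x\>,\qquad P=P^*\in L(\calH),\quad w\in\calH.
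$$

\textbf{The OCP.} Let $A$ generate a $C_0$-semigroup $T(\cdot)$ on $\calH$, and let $B\in L(\calU,\calH)$. The system is \emph{conservative} if $A$ is skew-adjoint. We consider
\begin{equation}\label{e:ocp}
\min_{u\in L^2(0,t_f;\calU)}\int_0^{t_f}\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
with mild solutions and the stage cost
$$
\ell(x,u)=q(x,u)+2\Re\<z,x\>+2\Re\<v,u\>,\qquad q(x,u)=\<W(x,u),(x,u)\>.
$$
Here $W=W^*\in L(\calH\times\calU)$ may be indefinite, $z\in\calH$, and $v\in\calU$. The problems in \cite{GPS} have $q(x,u)=\|Cx\|^2+\|Ku\|^2$. We fix a steady state, i.e., a pair $(x_e,u_e)\in\dom A\times\calU$ with $Ax_e+Bu_e=0$. With $(\ti z,\ti v):=(z,v)+W(x_e,u_e)$ we have
\begin{equation}\label{e:shift}
\ell(x_e+x,u_e+u)-\ell(x_e,u_e)=q(x,u)+2\Re\<\ti z,x\>+2\Re\<\ti v,u\>.
\end{equation}

\begin{defn}\label{d:diss}
A \emph{storage function} for the OCP \eqref{e:ocp} at $(x_e,u_e)$ is a continuous function $V:\calH\to\R$ such that
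\begin{equation}\label{e:int}
V(x(t))-V(x(0))\le\int_0^t\big[\ell(x(s),u(s))-\ell(x_e,u_e)\big]\,ds
\end{equation}
for all $t\ge0$, $u\in L^2(0,t;\calU)$ and $x(0)\in\calH$. The OCP is \emph{pre-dissipative} if it has a storage function, and \emph{dissipative} if it has one that is bounded from below. Given $E\in L(\calH,\calY)$, it is \emph{$E$-strictly (pre-)dissipative} if, for some $m>0$, it is (pre-)dissipative with $\ell(x,u)$ replaced by $\ell(x,u)-m\|E(x-x_e)\|^2$.
\end{defn}

For $E=I$ and $V\in C^1$ this is the notion of \cite{GPS} with a quadratic dissipation rate. For injective $E$ the rate is positive definite, as in \cite{AnAR12}. In general, $E$-strict dissipativity bounds $\int\|E(x-x_e)\|^2dt$ in terms of $x_0$ and the excess cost, uniformly in the horizon.

A $C^1$-function $V$ satisfies \eqref{e:int} if and only if
\begin{equation}\label{e:diff}
V'(x)(Ax+Bu)\le\ell(x,u)-\ell(x_e,u_e),\qquad x\in\dom A,\ u\in\calU.
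\end{equation}
This is \cite[Lemma 3]{GPS}, whose proof uses neither the sign of $q$ nor the dissipation rate. Moreover, differentiating \eqref{e:int} at $t=0$ for constant $u$ shows that any storage function satisfies \eqref{e:diff} at each $x\in\dom A$ where it is differentiable. If $z$, $v$, $x_e$ and $u_e$ vanish and $V_{P,w}$ is a storage function, then so is $V_{P,0}$, as one sees by adding \eqref{e:diff} for $(x,u)$ and $-(x,u)$.

\section{Storage functions with Lipschitz continuous gradient}
\label{sec:pos}
If a storage function is twice differentiable at $x_e$, then its Taylor polynomial of order two is again a storage function. A Lipschitz continuous gradient need not be differentiable at $x_e$, and a second derivative at another point need not satisfy any dissipation inequality. We therefore average second derivatives with respect to Gaussian measures and then apply a separation argument. This combination is modeled on the proof of Kwapie\'n's characterization of Hilbert spaces \cite{Kwap72}.

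The argument uses only the linear structure of the dynamics, so we give it in abstract form. It keeps track of real numbers $p_-\le p_+$ such that
\begin{equation}\label{e:twosided}
2p_-\|x-y\|^2\le\Re\<\nabla V(x)-\nabla V(y),x-y\>\le2p_+\|x-y\|^2.
\end{equation}
If $\nabla V$ has Lipschitz constant $L$, one may take $p_\pm=\pm L/2$.

\begin{prop}\label{p:abstract}
Let $\calD$ be a complex vector space, let $J,F:\calD\to\calH$ be linear, let $q$ be a Hermitian quadratic form on $\calD$, and let $l:\calD\to\R$ be $\R$-linear. Let $V$ be a differentiable function on an open ball $\calO\subset\calH$ centered at $0$ whose gradient is Lipschitz continuous and satisfies \eqref{e:twosided} on $\calO$. Assume that
\begin{equation}\label{e:abs}
V'(J\xi)F\xi\le q(\xi)+l(\xi)\qquad\text{whenever }J\xi\in\calO.
\end{equation}
Then $l(\xi)=V'(0)F\xi$ for all $\xi\in\calD$, and there is $P=P^*\in L(\calH)$ with $p_-\le P\le p_+$ and
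$$
2\Re\<F\xi,PJ\xi\>\le q(\xi),\qquad\xi\in\calD.
$$
\end{prop}
\begin{proof}
We regard $\calH$ as a real Hilbert space with scalar product $(x|y):=\Re\<x,y\>$. Insert $t\xi$ into \eqref{e:abs}, divide by $t$, and let $t\to0$ from both sides. This gives $l(\xi)=V'(0)F\xi$. Hence, for $t>0$ and $g_t(x):=t^{-1}(\nabla V(tx)-\nabla V(0))$,
\begin{equation}\label{e:gt}
(F\xi\,|\,g_t(J\xi))\le q(\xi)\qquad\text{whenever }tJ\xi\in\calO.
\end{equation}
Let $\calS$ be the set of bounded $\R$-linear symmetric operators $S$ on $\calH$ with $2p_-\le S\le2p_+$. It is convex, and compact in the weak operator topology. We claim that for any $\xi_1,\dots,\xi_N\in\calD$ there is $S\in\calS$ with
\begin{equation}\label{e:claim}
\sum_{k=1}^N(F\xi_k\,|\,SJ\xi_k)\le\sum_{k=1}^Nq(\xi_k).
\end{equation}

Let $\calX$ be the real span of the vectors $J\xi_k$ and $F\xi_k$, and let $\PP$ be the real orthogonal projection onto $\calX$. The maps $\PP g_t$ are gradient fields on $\calX\cap t^{-1}\calO$. They vanish at $0$, have a common Lipschitz constant, and satisfy the bounds in \eqref{e:twosided}. By the Arzel\`a--Ascoli theorem they converge locally uniformly, along a sequence $t\to0$, to a Lipschitz continuous gradient field $G:\calX\to\calX$ with the same bounds. By \eqref{e:gt},
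\begin{equation}\label{e:G}
(F\xi\,|\,G(J\xi))\le q(\xi)\qquad\text{for all $\xi$ in the real span of }\xi_1,\dots,\xi_N.
\end{equation}
Convolve $G$ with a non-negative mollifier of radius $\veps$ on $\calX$. The result $G_\veps$ is a smooth gradient field with $\sup\|G_\veps-G\|=O(\veps)$, and its Jacobian is symmetric with $2p_-\le DG_\veps\le2p_+$.

Let $\gamma_1,\dots,\gamma_N$ be independent real standard Gaussian variables, and set $\xi:=\sum_k\gamma_k\xi_k$ and $S_\veps:=\EE\,DG_\veps(J\xi)$. Integration by parts in $\gamma_k$ gives $\EE[\gamma_kG_\veps(J\xi)]=S_\veps J\xi_k$. Therefore \eqref{e:G} implies
$$
\sum_k(F\xi_k\,|\,S_\veps J\xi_k)=\EE\,(F\xi\,|\,G_\veps(J\xi))\le\EE\,q(\xi)+O(\veps)=\sum_kq(\xi_k)+O(\veps).
$$
An accumulation point of $S_\veps$ as $\veps\to0$, extended by $2p_-I$ on $\calX^\perp$, satisfies \eqref{e:claim}.

The functions $\varphi_\xi(S):=q(\xi)-(F\xi\,|\,SJ\xi)$ are affine and continuous on $\calS$, and $\lambda\varphi_\xi=\varphi_{\sqrt\lambda\,\xi}$ for $\lambda\ge0$. By \eqref{e:claim} and Lemma~\ref{l:fan} in the appendix, there is a single $S\in\calS$ with $\varphi_\xi(S)\ge0$ for all $\xi\in\calD$. Put $Px:=\frac14(Sx-iS(ix))$. This operator is $\C$-linear and symmetric with respect to $(\cdot|\cdot)$, hence self-adjoint, and $p_-\le P\le p_+$. Since $q(i\xi)=q(\xi)$,
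\[
q(\xi)-2\Re\<F\xi,PJ\xi\>=\tfrac12\big(\varphi_\xi(S)+\varphi_{i\xi}(S)\big)\ge0.\qedhere
\]
\end{proof}

\begin{thm}\label{t:pos}
Let $V$ be a storage function for the OCP \eqref{e:ocp} at $(x_e,u_e)$. Assume that on some open ball centered at $x_e$ the gradient of $V$ exists, is Lipschitz continuous, and satisfies \eqref{e:twosided}. Then there is $P=P^*\in L(\calH)$ with $p_-\le P\le p_+$ such that
$$
x\mapsto\<P(x-x_e),x-x_e\>+V'(x_e)(x-x_e)
$$
is a storage function as well. In particular, $P$ can be chosen non-negative if $V$ is convex near $x_e$.
\end{thm}
\begin{proof}
Let $\calD:=\dom A\times\calU$, $J(x,u):=x$, $F(x,u):=Ax+Bu$, and $l(x,u):=2\Re\<\ti z,x\>+2\Re\<\ti v,u\>$. By \eqref{e:shift} and \eqref{e:diff}, the function $V(x_e+\cdot\,)$ satisfies \eqref{e:abs}. Adding the two conclusions of Proposition~\ref{p:abstract} gives \eqref{e:diff} for the stated quadratic function.
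\end{proof}

\begin{rem}
Proposition~\ref{p:abstract} involves no topology on $\calD$. It therefore also applies to the differential dissipation inequality of systems with unbounded control and observation operators. For these, $\calD$ is the domain of the system node or of the boundary control system.
\end{rem}

We record two consequences. The first is a counterpart of \cite[Theorem 9]{GPS} in which the storage function is not assumed to be quadratic.

\begin{cor}\label{c:char}
For $E\in L(\calH,\calY)$ the following are equivalent:
\begin{enumerate}
\item[{\rm (i)}] The OCP \eqref{e:ocp} is $E$-strictly pre-dissipative at $(x_e,u_e)$ with a storage function whose gradient exists and is Lipschitz continuous near $x_e$.
\item[{\rm (ii)}] There is $\ti w\in\dom A^*$ with $A^*\ti w=\ti z$ and $B^*\ti w=\ti v$, and there are $P=P^*\in L(\calH)$ and $m>0$ such that
$$
q(x,u)-2\Re\<Ax+Bu,Px\>\ge m\|Ex\|^2,\qquad x\in\dom A,\ u\in\calU.
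$$
\end{enumerate}
\end{cor}
\begin{proof}
If (i) holds, apply Proposition~\ref{p:abstract} as above with $q(x,u)-m\|Ex\|^2$ in place of $q$. We obtain the inequality in (ii) and, with $\ti w:=\frac12\nabla V(x_e)$, the identity $\Re\<Ax+Bu,\ti w\>=\Re\<x,\ti z\>+\Re\<u,\ti v\>$. Replacing $(x,u)$ by $(ix,iu)$ removes the real parts, which proves the assertion on $\ti w$. If (ii) holds, then $V_{P,\ti w}(\,\cdot-x_e)$ is a storage function as in (i).
\end{proof}

\begin{cor}\label{c:similar}
The semigroup $T(\cdot)$ is similar to a contraction semigroup if and only if there is a function $V$ on a ball $\calO$ centered at $0$ whose gradient is Lipschitz continuous, satisfies \eqref{e:twosided} with $p_->0$, and obeys $V'(x)Ax\le0$ for $x\in\calO\cap\dom A$.
\end{cor}
\begin{proof}
Given $V$, Proposition~\ref{p:abstract} with $q=0$ and $l=0$ yields $P\ge p_-$ with $\Re\<Ax,Px\>\le0$ on $\dom A$. Hence the operators $P^{1/2}T(t)P^{-1/2}$ are contractions. Conversely, if the operators $ST(t)S^{-1}$ are contractions, take $V(x)=\|Sx\|^2$.
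\end{proof}

\section{Strict dissipativity without a quadratic storage function}
\label{sec:neg}
We now show that the regularity assumption in Theorem~\ref{t:pos} is optimal. The obstruction to quadratic storage functions is a trace identity: along a unitary flow on a finite-dimensional space, the derivative of a quadratic form has trace zero. Non-quadratic functions can circumvent it. A suitable linear functional of norm one on $\C^{n+1}$ is typically of size $n^{-1/2}\|x\|$ along \emph{every} orbit, so its square can be cut off at that level without much loss of dissipation. The cut-off makes the gradient small and keeps the second derivative bounded independently of $n$.

\begin{lem}\label{l:block}
Let $n\in\N$, $1\le M\le\sqrt n$, and $A_0:=\operatorname{diag}(0,2i,4i,\dots,2^ni)$. There are $c,d\in\C^{n+1}$, where $c$ has no vanishing coordinate, $\delta\in(0,1)$, and $V\in C^1(\C^{n+1})$, smooth away from $0$, with $V(\zeta x)=|\zeta|^2V(x)$ for $\zeta\in\C$ and
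\begin{equation}\label{e:bounds}
\|\nabla V(x)\|\le10Mn^{-1/2}\|x\|,\qquad-14\le V''(x)\le22M^2\qquad(x\ne0),
\end{equation}
such that the following holds for every skew-Hermitian $A_1$ with $\|A_1-A_0\|\le\delta/10$.
\begin{enumerate}
\item[{\rm (a)}] $V'(x)A_1x\le|\<x,c\>|^2-|\<x,d\>|^2-\delta\|x\|^2$ for all $x$.
\item[{\rm (b)}] If $P=P^*$ and $m>0$ satisfy $2\Re\<A_1x,Px\>\le-m|\<x,d\>|^2$ for all $x\perp c$, then $\|P\|\ge mM/18$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $x=(x_0,x')\in\C\times\C^n$ and $\nu:=n^{-1/2}$, so that $M\nu\le1$.

\smallskip
\emph{Step 1: Cut-off squares.} For $a\in\C^{n+1}$ let
$$
R_a(x):=\big(|\<x,a\>|^2+\nu^2\|x\|^2\big)^{1/2},\qquad H_a(x):=\nu\|x\|R_a(x),
$$
and $\kappa_a:=(\|a\|^2+\nu^2)^{1/2}$. The function $R_a$ is a Hilbert space norm with $\nu\|x\|\le R_a(x)\le\kappa_a\|x\|$. Hence $\|\nabla R_a\|\le\kappa_a$ and $0\le R_a''\le\kappa_a^2/R_a$ away from $0$. The same bounds with $\kappa_a$ replaced by $1$ hold for the norm $\|\cdot\|$. The product rule gives
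\begin{equation}\label{e:H}
\|\nabla H_a(x)\|\le2\nu\kappa_a\|x\|,\qquad-2\nu\kappa_a\le H_a''(x)\le\kappa_a^2+3\nu\kappa_a.
\end{equation}
Since $e^{tA_0}$ is unitary, we also have
\begin{equation}\label{e:Hdot}
H_a'(x)A_0x=\frac{\nu\|x\|}{R_a(x)}\Re\big(\<A_0x,a\>\ol{\<x,a\>}\big).
\end{equation}

\smallskip
\emph{Step 2: Averaging along orbits.} Let $g:=\nu(0,1,\dots,1)$, which is a unit vector, and define, with value $0$ at the origin,
$$
G(x):=\Big(\frac{\nu\|x\|}{R_g(x)}-\frac14\Big)|\<x,g\>|^2,\qquad\Psi(x):=\int_0^{2\pi}\Big(1-\frac t{2\pi}\Big)G(e^{tA_0}x)\,dt.
$$
Both functions are smooth away from $0$ and have the homogeneity required of $V$. Let $\operatorname{av}$ denote the mean over $t\in[0,2\pi]$, and put $G_{\rm av}(x):=\operatorname{av}G(e^{tA_0}x)$. Integration by parts shows that
\begin{equation}\label{e:Psidot}
\Psi'(x)A_0x=G_{\rm av}(x)-G(x).
\end{equation}
Fix $x$ with $x'\ne0$, and abbreviate $y(t):=\<e^{tA_0}x,g\>=\nu\sum_{k=1}^nx_ke^{i2^kt}$ and $R(t):=R_g(e^{tA_0}x)$. Then $s^2:=\operatorname{av}|y|^2=\nu^2\|x'\|^2$. The numbers $2^k+2^l$ with $k\le l$ are pairwise distinct, so Parseval's identity for $y^2$ yields $\operatorname{av}|y|^4\le2s^4$. Consequently $\operatorname{av}(|y|^2R^2)\le3s^2\nu^2\|x\|^2$. By H\"older's inequality,
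$$
s^6\le\big(\operatorname{av}(|y|^2/R)\big)^2\operatorname{av}(|y|^2R^2),
$$
and therefore $\nu\|x\|\operatorname{av}(|y|^2/R)\ge s^2/\sqrt3$. We conclude that
\begin{equation}\label{e:Gav}
G_{\rm av}(x)\ge\Big(\frac1{\sqrt3}-\frac14\Big)\frac{\|x'\|^2}n\ge\frac{3\|x'\|^2}{10n}.
\end{equation}

\smallskip
\emph{Step 3: Definition of $V$.} The Hessian of $\Psi$ is homogeneous of degree zero and hence bounded. Choose $\veps\in(0,\frac13]$ with $M\veps\sup\|\Psi''\|\le\nu$. Then also $M\veps\|\nabla\Psi(x)\|\le\nu\|x\|$. Define $f\in\C^{n+1}$ by $f_0:=1$ and $f_k:=i\veps\nu2^{-k}$ for $1\le k\le n$. We have $\|f'\|\le\veps$ and $A_0f=-\veps g$, and thus $\<A_0x,f\>=\veps\<x,g\>$. Set
$$
V:=H_{g-Mf}-H_g-M\veps\Psi,\qquad d:=\tfrac12\sqrt{M\veps}\,g,\qquad\delta:=\frac{M\veps}{8n}.
$$
Since $\kappa_{g-Mf}\le3M$, $\kappa_g\le\sqrt2$ and $\nu\le M\nu\le1$, the bounds \eqref{e:bounds} follow from \eqref{e:H}.

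\smallskip
\emph{Step 4: Proof of (a).} Let $0\ne x\perp f$. Then $\<x,g-Mf\>=\<x,g\>$ and $R_{g-Mf}(x)=R_g(x)$. By \eqref{e:Hdot} and \eqref{e:Psidot},
\begin{align*}
V'(x)A_0x&=-M\veps\frac{\nu\|x\|}{R_g(x)}|\<x,g\>|^2-M\veps\big(G_{\rm av}(x)-G(x)\big)\\
&=-|\<x,d\>|^2-M\veps\,G_{\rm av}(x).
\end{align*}
Moreover $|x_0|\le\veps\|x'\|$, so that $\|x'\|^2\ge\frac9{10}\|x\|^2$, and \eqref{e:Gav} gives $G_{\rm av}(x)>\|x\|^2/(4n)$. Hence the continuous function
$$
\Theta(x):=V'(x)A_0x+|\<x,d\>|^2+2\delta\|x\|^2
$$
is negative on $f^\perp\setminus\{0\}$. The compact set $\{\|x\|=1,\ \Theta(x)\ge0\}$ does not meet $f^\perp$, so by homogeneity there is $N>0$ with $\Theta(x)\le N|\<x,f\>|^2$ for all $x$. Put $c:=\sqrt Nf$. As $|V'(x)(A_1-A_0)x|\le\delta\|x\|^2$ by \eqref{e:bounds}, assertion (a) follows.

\smallskip
\emph{Step 5: Proof of (b).} The matrix $PA_1+A_1^*P=[P,A_1]$ has trace zero. We compute this trace in an orthonormal basis that consists of $f/\|f\|$ and vectors in $f^\perp=c^\perp$. This yields
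$$
m\Big(\|d\|^2-\frac{|\<d,f\>|^2}{\|f\|^2}\Big)\le2\|P\|\frac{\|A_1f\|}{\|f\|}.
$$
Since $\|f\|\ge1$ and $|\<g,f\>|\le\veps\le\frac13$, the left-hand side is at least $\frac29mM\veps$. The right-hand side is at most $2\|P\|(\veps+\delta/10)\le4\veps\|P\|$.
\end{proof}

Approximate controllability and observability are understood in infinite time below.

\begin{thm}\label{t:neg}
Let $A$ be skew-adjoint with compact resolvent, and assume that
\begin{equation}\label{e:dense}
\dist(i\Omega,\sigma(A))\to0\qquad\text{as }\Omega\to+\infty.
\end{equation}
Let $\omega\in\calK$ satisfy $\omega(r)/r\to\infty$ as $r\to0$. Then there are $b,c,d\in\calH$ such that the OCP with
$$
\calU=\C,\qquad Bu=ub,\qquad\ell(x,u)=|\<x,c\>|^2+|u|^2
$$
has the following properties at $(0,0)$, where $Ex:=\<x,d\>$.
\begin{enumerate}
\item[{\rm (a)}] It is $E$-strictly dissipative with a $C^1$ storage function $V$ such that $V-\|\cdot\|^2$ is convex and non-negative and, for some $L>0$,
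$$
\|\nabla V(x)-\nabla V(y)\|\le L\,\omega(\|x-y\|),\qquad\|x\|,\|y\|\le1.
$$
\item[{\rm (b)}] It is not $E$-strictly pre-dissipative with any quadratic storage function.
\item[{\rm (c)}] The vectors $b,c,d$ lie in a closed subspace $\calH_*$ which reduces $A$ and on which the system is approximately controllable, and approximately observable through $\<x,c\>$. The restriction to $\calH_*$ satisfies {\rm (a)} and {\rm (b)}, both with the above $E$ and with a suitable injective operator $E$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: The blocks.} For $j\in\N$ choose $r_j>0$ with $\omega(r)\ge j^4r$ on $[0,r_j]$, and then $n_j\in\N$ with
$$
jn_j^{-1/2}\le j^{-2}\min\{1,\omega(r_j)\}.
$$
Let $c_j,d_j,\delta_j,V_j$ be given by Lemma~\ref{l:block} for $n=n_j$ and $M=j$. If $\|x\|,\|y\|\le1$ and $\|x-y\|\le r$, then \eqref{e:bounds} implies
\begin{equation}\label{e:modulus}
\|\nabla V_j(x)-\nabla V_j(y)\|\le\min\{22j^2r,\,20jn_j^{-1/2}\}\le22j^{-2}\omega(r).
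\end{equation}
Here the first entry of the minimum is used for $r\le r_j$ and the second for $r>r_j$.

Let $\beta_j^2:=\|c_j\|^2+\|d_j\|^2$, and choose $\tau_j>0$ with $\tau_j\beta_j^2\le2^{-j}$ and $\tau_j2^{n_j}\le1$. By \eqref{e:dense} there are numbers $\Omega_j$ with
\begin{equation}\label{e:Omega}
\Omega_{j+1}\ge\Omega_j+4,\qquad\Omega_j\ge j\beta_j\delta_j^{-1/2},
\end{equation}
such that each of the points $i\Omega_j$ and $i(\Omega_j+\tau_j2^k)$, $1\le k\le n_j$, lies within $\tau_j\delta_j/10$ of an eigenvalue of $A$. For each point pick one such eigenvalue and one normalized eigenvector. These $n_j+1$ eigenvalues are distinct and lie in $i[\Omega_j-1,\Omega_j+2]$, so eigenvalues picked for different $j$ have distance at least one. The eigenvectors span a space $\calH_j$, which we identify with $\C^{n_j+1}$. Then
$$
A|_{\calH_j}=i\Omega_j+\tau_jA_j
$$
with a matrix $A_j$ to which (a) and (b) of Lemma~\ref{l:block} apply. Let $\PP_j$ be the orthogonal projection onto $\calH_j$, and set
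$$
\calH_*:=\bigoplus_j\calH_j,\quad c:=\sum_j\sqrt{\tau_j}\,c_j,\quad d:=\sum_j\sqrt{\tau_j}\,d_j,\quad E_0:=\sum_j\sqrt{\tau_j\delta_j}\,\PP_j.
$$
Note that $\|c\|^2+\|d\|^2\le1$. Put $Qx:=\<x,c\>c-\<x,d\>d$. The homogeneity of $V_j$ gives $V_j'(x)(ix)=0$, and therefore
\begin{equation}\label{e:blockineq}
V_j'(x)Ax\le\<Qx,x\>-\|E_0x\|^2,\qquad x\in\calH_j.
\end{equation}

\smallskip
\emph{Step 2: The storage function.} Enumerate the chosen eigenvectors as $(\phi_k)_{k\in\N}$, with $A\phi_k=i\mu_k\phi_k$. Let $Z$ vanish on $\calH_*^\perp$, and define it on $\calH_*$ by
$$
\<Z\phi_k,\phi_l\>:=\frac{\<Q\phi_k,\phi_l\>}{i(\mu_k-\mu_l)}
$$
if $\phi_k$ and $\phi_l$ belong to different spaces $\calH_j$, and $\<Z\phi_k,\phi_l\>:=0$ otherwise. The denominators have modulus at least one, so $Z$ is a self-adjoint Hilbert--Schmidt operator. By construction,
\begin{equation}\label{e:Z}
2\Re\<Ax,Zx\>=\<Qx,x\>-\sum_j\<Q\PP_jx,\PP_jx\>,\qquad x\in\dom A.
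\end{equation}
Define
$$
V(x):=\sum_jV_j(\PP_jx)+\<Zx,x\>+(8+\|Z\|)\|x\|^2.
$$
Since $\|\nabla V_j(x)\|\le10j^{-2}\|x\|$, the series and the series of gradients converge uniformly on bounded sets, and $V$ is $C^1$. The estimate for $\nabla V$ in (a) follows from \eqref{e:modulus} and the boundedness of $r/\omega(r)$ on $(0,2]$. By \eqref{e:bounds}, each $V_j+7\|\cdot\|^2$ is convex. Hence $V-\|\cdot\|^2$ is convex, and it is non-negative because it vanishes at $0$ together with its gradient. From \eqref{e:blockineq}, \eqref{e:Z} and $\Re\<Ax,x\>=0$ we obtain
\begin{equation}\label{e:free}
V'(x)Ax\le|\<x,c\>|^2-|\<x,d\>|^2-\|E_0x\|^2,\qquad x\in\dom A.
\end{equation}

\smallskip
\emph{Step 3: The input.} Fix $k$. For $\phi_k\notin\calH_j$, the distance of $\mu_k$ from the frequencies in $\calH_j$ is at least $\max\{1,\Omega_j-1-|\mu_k|\}\ge\Omega_j/(2+|\mu_k|)$. As $\|\PP_jQ\phi_k\|\le\sqrt{\tau_j}\beta_j$, it follows from \eqref{e:Omega} that
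$$
\|\PP_jZ\phi_k\|\le(2+|\mu_k|)\,j^{-1}\sqrt{\tau_j\delta_j}\qquad\text{for all }j.
$$
By the Cauchy--Schwarz inequality, $|\<\phi_k,Zx\>|\le2(2+|\mu_k|)\|E_0x\|$. The other terms of $\<\phi_k,\nabla V(x)\>$ are bounded by a multiple of $\|\PP_jx\|$ for the single index $j$ with $\phi_k\in\calH_j$. So there is $C_k\ge1$ with $|\<\phi_k,\nabla V(x)\>|\le C_k\|E_0x\|$ for all $x$. Let $b:=\sum_k2^{-k}C_k^{-1}\phi_k$. Then $V'(x)(ub)\le|u|\,\|E_0x\|\le|u|^2+\frac14\|E_0x\|^2$, and \eqref{e:free} gives
\begin{equation}\label{e:final}
V'(x)(Ax+Bu)\le\ell(x,u)-|\<x,d\>|^2-\tfrac34\|E_0x\|^2.
\end{equation}
This proves (a).

\smallskip
\emph{Step 4: Proof of (b) and (c).} If (b) fails, there are $P=P^*\in L(\calH)$ and $m>0$ with $2\Re\<Ax,Px\>\le|\<x,c\>|^2-m|\<x,d\>|^2$ on $\dom A$. For $x\in\calH_j$ with $x\perp c_j$ we divide by $\tau_j$ and use $\Re\<ix,Px\>=0$ to obtain
$$
2\Re\<A_jx,\PP_jPx\>\le-m|\<x,d_j\>|^2.
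$$
Lemma~\ref{l:block}(b) yields $\|P\|\ge mj/18$ for every $j$, which is impossible.

This argument takes place in $\calH_*$, and \eqref{e:final} holds there too. Thus (a) and (b) remain valid on $\calH_*$, also for the injective operator $Ex:=(\<x,d\>,E_0x)$. Finally, let $x\in\calH_*$ and $\<T(t)x,c\>=0$ for all $t\ge0$. Averaging against $e^{-i\mu_kt}$ gives $\<x,\phi_k\>\<\phi_k,c\>=0$, since the $\mu_k$ are distinct. No coefficient of $c$ vanishes, so $x=0$. The same reasoning with $T(t)^*$ and $b$ proves approximate controllability.
\end{proof}

\begin{rem}\label{r:neg}
(a) The Dirichlet wave equation on $(0,\pi)^2$ satisfies \eqref{e:dense}. Its frequencies are $\pm\sqrt{k^2+l^2}$ with $k,l\in\N$, and the choice $k=\lfloor\Omega\rfloor-1$, $l=\lfloor\sqrt{\Omega^2-k^2}\rfloor$ approximates $\Omega$ up to $O(\Omega^{-1/2})$.

(b) With $\omega(r)=r\log(1/r)$ near $0$, the gradient of $V$ is H\"older continuous on the unit ball with every exponent less than one.

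(c) Theorem~\ref{t:neg}(b) also excludes dissipation rates $\alpha(\|Ex\|)$ with $\alpha\in\calK$. For a quadratic storage function, scaling replaces such a rate by $\alpha(1)\|Ex\|^2$. We make no claim about unbounded quadratic forms.
\end{rem}

\section{Conservative systems with sparse spectrum}
\label{sec:sparse}
The proof of Theorem~\ref{t:neg} uses ever larger clusters of eigenvalues. We show next that, for conservative systems without control, this cannot be avoided. Throughout this section $A$ is skew-adjoint with compact resolvent, $\calU=\{0\}$, $x_e=0$, and $\ell(x)=\<Qx,x\>$ with $Q=Q^*\in L(\calH)$. A quadratic storage function then exists if and only if
\begin{equation}\label{e:lyap}
2\Re\<Ax,Px\>\le\<Qx,x\>,\qquad x\in\dom A,
\end{equation}
has a solution $P=P^*\in L(\calH)$. We start with a finite-dimensional estimate that is independent of $A$ and $Q$. Its proof splits a positive matrix into spectral layers, in the spirit of Connes' argument for almost commuting operators \cite{Conn76}.

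\begin{thm}\label{t:sqrt}
There is an absolute constant $\kappa$ with the following property. If $\dim\calH=n$ and $V$ is a $C^1$ storage function with $\|\nabla V(x)\|\le L$ for $\|x\|\le1$, then \eqref{e:lyap} has a solution with $\|P\|\le\kappa L\sqrt n$. For every $n\ge2$ there are such $A$, $Q$, $V$ and $L>0$ for which all solutions satisfy $\|P\|\ge L\sqrt{n-1}/180$.
\end{thm}
\begin{proof}
The last assertion is Lemma~\ref{l:block} in dimension $n$ with $M=\sqrt{n-1}$, $L=10$, and $\<Qx,x\>=|\<x,c\>|^2-|\<x,d\>|^2$.

For the first one, let $U(x):=\|x\|^2\big(V(x/\|x\|)-V(0)\big)$ and $U(0):=0$. Then $U$ is $C^1$ with $\|\nabla U(x)\|\le3L\|x\|$. Since $e^{tA}$ is unitary, $U'(x)Ax\le\<Qx,x\>$ for all $x$. Let $\gamma$ be a standard complex Gaussian vector in $\calH$, and let $X=X^*\in L(\calH)$. The expectation $\EE\,U(Xe^{tA}\gamma)$ does not depend on $t$, so $\EE\,U'(X\gamma)XA\gamma=0$. Hence
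\begin{equation}\label{e:X}
\tr(QX^2)\ge\EE\,U'(X\gamma)AX\gamma=\EE\,U'(X\gamma)[A,X]\gamma\ge-3L\|X\|_\HS\|[A,X]\|_\HS.
\end{equation}

Fix a real function $\psi\in C^1_c(0,\infty)$ with $\int\psi^2=1$, and let $\kappa_1^2:=\int\psi(s)^2s^{-1}ds$ and $\kappa_2^2:=\int\psi'(s)^2s^3ds$. Let $\rho\in L(\calH)$ be positive definite with eigenvalues $r_1,\dots,r_n$, and put $X_\lambda:=\psi(\lambda\rho^{-1})$ for $\lambda>0$. Then
$$
\int_0^\infty X_\lambda^2\,d\lambda=\rho,\qquad\int_0^\infty\|X_\lambda\|_\HS^2\,\frac{d\lambda}\lambda=n\kappa_1^2.
$$
The curve $r\mapsto\psi(\cdot/r)$ in $L^2((0,\infty),\lambda\,d\lambda)$ has constant speed $\kappa_2$. If $A_{kl}$ are the entries of $A$ in an orthonormal eigenbasis of $\rho$, we thus find
\begin{align*}
\int_0^\infty\|[A,X_\lambda]\|_\HS^2\,\lambda\,d\lambda
&=\sum_{k,l}|A_{kl}|^2\int_0^\infty|\psi(\lambda/r_k)-\psi(\lambda/r_l)|^2\lambda\,d\lambda\\
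&\le\kappa_2^2\sum_{k,l}|A_{kl}|^2|r_k-r_l|^2=\kappa_2^2\|[A,\rho]\|_\HS^2.
\end{align*}
Integrating \eqref{e:X} for $X=X_\lambda$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:rho}
\tr(Q\rho)\ge-\kappa L\sqrt n\,\|[A,\rho]\|_\HS,\qquad\kappa:=3\kappa_1\kappa_2.
\end{equation}
By continuity, this holds for all $\rho\ge0$.

Let $\calS$ be the set of $P=P^*$ with $\|P\|_\HS\le\kappa L\sqrt n$, and let $\varphi_x(P):=\<Qx,x\>-2\Re\<Ax,Px\>$. Every non-negative combination of the $\varphi_x$ has the form $P\mapsto\tr(Q\rho)-\tr(P[A,\rho])$ with $\rho\ge0$. As $[A,\rho]$ is self-adjoint, \eqref{e:rho} says that its maximum over $\calS$ is non-negative. Lemma~\ref{l:fan} now provides a solution of \eqref{e:lyap} in $\calS$.
\end{proof}

\begin{thm}\label{t:sparse}
In the setting of this section, a quadratic storage function exists in each of the following cases.
\begin{enumerate}
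\item[{\rm (a)}] A storage function exists, and the distances between distinct eigenvalues of $A$ are bounded away from zero.
\item[{\rm (b)}] A $C^1$ storage function exists, and the number of eigenvalues of $A$ in $i[s,s+1]$, counted with multiplicity, is bounded in $s\in\R$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $V$ be the given storage function, and let $(\phi_k)$ be an orthonormal basis with $A\phi_k=i\mu_k\phi_k$. Fix $\eta\in(0,1]$, which in case (a) we take smaller than all distances between distinct eigenvalues. Let $\calH_s$ be the span of the $\phi_k$ with $\mu_k\in[s,s+\eta]$. There are uniformly bounded self-adjoint operators $P_s\in L(\calH_s)$ with
\begin{equation}\label{e:local}
2\Re\<Ax,P_sx\>\le\<Qx,x\>,\qquad x\in\calH_s.
\end{equation}
Indeed, in case (a) the orbit of $x\in\calH_s$ is periodic or constant, and the cost is constant along it. So \eqref{e:int} gives $\<Qx,x\>\ge0$, and we take $P_s=0$. In case (b), $\nabla V$ is bounded on a closed ball of some radius $r>0$, and we apply Theorem~\ref{t:sqrt} to $r^{-2}V(r\,\cdot)$ on $\calH_s$. We let $P_s$ depend on $s$ only through $\calH_s$, so that it is piecewise constant.

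Choose a real function $\chi\in C_c^\infty(0,\eta)$ with $\int\chi^2=1$, and define $\chi_s\in L(\calH)$ by $\chi_s\phi_k:=\chi(\mu_k-s)\phi_k$. Then $\chi_s$ maps into $\calH_s$ and commutes with $A$, and $\int\|\chi_sx\|^2ds=\|x\|^2$. Hence
$$
\<P^{(1)}x,x\>:=\int_\R\<P_s\chi_sx,\chi_sx\>\,ds,\qquad\<Q^{(1)}x,x\>:=\int_\R\<Q\chi_sx,\chi_sx\>\,ds
$$
define bounded self-adjoint operators, and \eqref{e:local} implies $2\Re\<Ax,P^{(1)}x\>\le\<Q^{(1)}x,x\>$ on $\dom A$.

The function $\vartheta(\mu):=\int\chi(\mu+s)\chi(s)\,ds$ is smooth, even and compactly supported, with $\vartheta(0)=1$. Thus $\vartheta(\mu)=\int h(t)e^{i\mu t}dt$ for a real Schwartz function $h$ with $\int h=1$. Since $\<Q^{(1)}\phi_k,\phi_l\>=\vartheta(\mu_k-\mu_l)\<Q\phi_k,\phi_l\>$, we have
$$
Q^{(1)}=\int_\R h(t)Q(t)\,dt,\qquad Q(t):=T(t)^*QT(t),
$$
where $T(\cdot)$ is the unitary group generated by $A$ and the integral is taken in the strong sense. The operator $P^{(2)}:=\int_\R h(t)\int_0^tQ(s)\,ds\,dt$ is bounded and self-adjoint. For $x\in\dom A$,
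\begin{align*}
2\Re\<Ax,P^{(2)}x\>&=\frac d{d\tau}\Big|_{\tau=0}\int_\R h(t)\int_\tau^{t+\tau}\<Q(s)x,x\>\,ds\,dt\\
&=\<(Q^{(1)}-Q)x,x\>.
\end{align*}
Therefore $P:=P^{(1)}-P^{(2)}$ solves \eqref{e:lyap}.
\end{proof}

In part (b), a continuous storage function is not enough, and this is seen on a familiar system. Consider two strings on $(0,\pi)$ with Dirichlet boundary conditions and elastic coupling,
\begin{equation}\label{e:strings}
\partial_t^2y_1=\partial_\zeta^2y_1-\tfrac12(y_1-y_2),\qquad\partial_t^2y_2=\partial_\zeta^2y_2-\tfrac12(y_2-y_1),
\end{equation}
in the energy space, with the cost $\ell(x)=\|\partial_ty_1\|_{L^2}^2$. The frequencies are $\pm k$ and $\pm\sqrt{k^2+1}$, $k\in\N$, so the spectral condition in Theorem~\ref{t:sparse}(b) holds.

\begin{prop}\label{p:strings}
Let $\lambda\ge0$ and $E:=|A|^{-\lambda}$. The problem \eqref{e:strings} with this cost is $E$-strictly dissipative at $0$ if and only if $\lambda\ge\frac13$. It is so with a quadratic storage function, or equivalently with a $C^1$ storage function, if and only if $\lambda\ge\frac12$.
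\end{prop}
\begin{proof}
Expanding $(y_1\pm y_2)/\sqrt2$ in sine series gives orthonormal coordinates $\alpha_k,\beta_k$, $k\in\Z\setminus\{0\}$, with
$$
\dot\alpha_k=ik\alpha_k,\qquad\dot\beta_k=i(k+\theta_k\sgn k)\beta_k,\qquad\theta_k:=\sqrt{k^2+1}-|k|.
$$
Put $\calE_k:=|\alpha_k|^2+|\beta_k|^2$ and $s_k:=(\alpha_k+\beta_k)/2$. Then $\ell=\sum_{k\ge1}|s_k+s_{-k}|^2$. Since $\frac1{3|k|}\le\theta_k\le\frac1{2|k|}$, we may replace $\|Ex\|^2$ by the comparable quantity $\sum_k\theta_k^{2\lambda}\calE_k$. The terms in $\Re(s_k\ol{s_{-k}})$ oscillate with frequencies of modulus at least two, so their sum is the time derivative of a bounded quadratic form. We may therefore also replace $\ell$ by $\sum_{k\ne0}|s_k|^2$. This changes storage functions by that form, and boundedness from below is restored by adding a multiple of the conserved quantity $\|x\|^2$.

\smallskip
\emph{Quadratic storage functions.} We have
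$$
\frac d{dt}\sum_k\frac{\sgn k}2\Im(\ol{\alpha_k}\beta_k)=\sum_k\theta_k\big(|s_k|^2-\tfrac14\calE_k\big)\le\sum_k|s_k|^2-\frac14\sum_k\theta_k\calE_k,
$$
which settles the case $\lambda\ge\frac12$. Conversely, let $x^{(k)}$ be the unit vector with $\alpha_k=-\beta_k=2^{-1/2}$. Its cost is zero, and $\|(A-ik)x^{(k)}\|\le\theta_k$. A quadratic storage function thus satisfies $m\theta_k^{2\lambda}\le2\theta_k\|P\|$ for all $k$, which forces $\lambda\ge\frac12$. By Theorem~\ref{t:sparse}(b), the same restriction applies to $C^1$ storage functions.

\smallskip
\emph{Continuous storage functions.} Fix $k$ and drop it from the notation. Along any orbit there is a phase $\varphi$ with
$$
|s(t)|^2=\tfrac14\big(\calE+2|\alpha\beta|\cos(\theta t+\varphi)\big)\ge\tfrac18\calE\sin^2(\theta t+\varphi).
$$
Using $r-|\sin r|\ge\frac17r\min\{1,r^2\}$ for $r\ge0$, we obtain
$$
\int_0^\tau|s(t)|^2dt\ge\frac\calE{16}\Big(\tau-\frac{|\sin\theta\tau|}\theta\Big)\ge m_0\calE\tau\min\{1,\theta^2\tau^2\},\qquad m_0:=\frac1{112}.
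$$
For $\tau\ge\theta^{-2/3}$ the right-hand side is at least $m_0\theta^{2/3}\calE\tau$. Hence
$$
V_k(\alpha,\beta):=\sup_{\tau\ge0}\int_0^\tau\big(m_0\theta^{2/3}\calE-|s(t)|^2\big)\,dt
$$
is a maximum over $[0,\theta^{-2/3}]$. It is continuous, with $0\le V_k\le m_0\calE_k$. By its definition, $V_k$ is a storage function for the $k$-th pair of modes with the cost $|s_k|^2-m_0\theta_k^{2/3}\calE_k$. The sum $\sum_kV_k$ is continuous on $\calH$, as its tails are dominated by those of $\|x\|^2$. This settles the case $\lambda\ge\frac13$.

Conversely, a storage function $V$ is bounded in modulus by some $C_V$ on a closed ball of some radius $r>0$. Along the orbit of $rx^{(k)}$ the cost is at most $r^2\theta_k^2t^2$. The dissipation inequality on $[0,\theta_k^{-2/3}]$ gives $mr^2\theta_k^{2\lambda-2/3}\le2C_V+r^2$ for all $k$, and so $\lambda\ge\frac13$.
\end{proof}

\section{Dissipativity and pre-dissipativity}
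\label{sec:sign}
Theorem~\ref{t:pos} passes convexity on to the quadratic storage function. It does not pass on non-negativity, and this is not a defect of its proof. For continuous storage functions, such a loss is closely related to the examples in \cite{Pack69,Cher76}. Here it occurs with a Lipschitz continuous gradient. The construction exploits that the norm of $L^4$ is as smooth as a Hilbert space norm, while the trigonometric system is not unconditional in $L^4$.

\begin{thm}\label{t:sign}
There are a Hilbert space $\calH$ and operators $A,Q\in L(\calH)$, $Q=Q^*$, such that the OCP with $\calU=\{0\}$ and $\ell(x)=\<Qx,x\>$ has a non-negative storage function at $0$ with globally Lipschitz continuous gradient, but no quadratic storage function that is bounded from below.
\end{thm}
\begin{proof}
Let $\calX_n$ be the space of trigonometric polynomials $f(\zeta)=\sum_{k=1}^nf_ke^{ik\zeta}$, and let $\|\cdot\|_p$ be the $L^p$-norm for normalized Lebesgue measure on $[0,2\pi]$. Since $f^2$ has fewer than $2n$ frequencies,
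$$
F(f):=\frac{|f(0)|^2}{\sqrt{2n}}\le\|f^2\|_2=\|f\|_4^2.
$$
The mean of $\|\sum_k\pm e^{ik\zeta}\|_4^4$ over all choices of signs is at most $3n^2$. So there is $g\in\calX_n$ with coefficients $\pm1$ and $\|g\|_4^2\le\sqrt3\,n$. On a complement of $\C g$ in $\calX_n$ choose a Hilbert space norm $\|\cdot\|_0\ge\|\cdot\|_4$. For $h$ in this complement and $\alpha\in\C$, put
$$
\|\alpha g+h\|^2:=2|\alpha|^2\|g\|_4^2+2\|h\|_0^2.
$$
This makes $\calX_n$ a Hilbert space with $\|f\|_4\le\|f\|$ for all $f$, and $\|g\|^2\le2\sqrt3\,n$.

The function $U(f):=\|f\|_4^2$ is convex, and for $f\ne0$ we have $U''(f)(h,h)\le6\|fh\|_2^2/\|f\|_4^2\le6\|h\|^2$. Thus $V_n:=U-F$ is non-negative and $-2\le V_n''\le6$ away from $0$, so $\nabla V_n$ has Lipschitz constant $6$. Let $A_n:=\tau_n\partial_\zeta$, where $\tau_n>0$ is so small that $\|A_n\|\le1$. The flow of $A_n$ consists of translations and preserves $U$. Hence
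$$
V_n'(f)A_nf=-F'(f)A_nf=:\<Q_nf,f\>,\qquad Q_n=Q_n^*,\quad\|Q_n\|\le2.
$$
Let $\calH$, $A$ and $Q$ be the orthogonal direct sums of the $\calX_n$, $A_n$ and $Q_n$. Then $V:=\sum_nV_n$ is a non-negative storage function whose gradient has Lipschitz constant $6$.

Suppose that $V_{P,w}$ is a storage function that is bounded from below. Then $P\ge0$, and $V_{P,0}$ is a storage function too. So the Hermitian form $\Pi(f):=\<Pf,f\>+F(f)$ on $\calX_n$ does not increase along the flow. The flow is periodic, and therefore $\Pi$ is translation invariant. This means that $\Pi(f)=\sum_k\pi_k|f_k|^2$ with real numbers $\pi_k$. For $D(\zeta):=\sum_{k=1}^ne^{ik\zeta}$ we conclude that
$$
\frac{n^2}{\sqrt{2n}}=F(D)\le\Pi(D)=\Pi(g)\le(\|P\|+1)\,2\sqrt3\,n.
$$
This is false for large $n$.
\end{proof}

\section{Conclusion}
We determined how much continuity of the gradient is needed to replace a storage function of a linear-quadratic problem on a Hilbert space by one given by a bounded operator. Lipschitz continuity near the steady state always suffices. Every modulus $\omega$ with $\omega(r)/r\to\infty$ fails, even for strongly convex storage functions and conservative systems with one input and two outputs. Operator inequalities such as the one in Corollary~\ref{c:char} therefore characterize $E$-strict pre-dissipativity within the class of storage functions with Lipschitz continuous gradient, but in general not within the class $C^1$. Even in the smaller class, boundedness from below may be lost.

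For uncontrolled conservative systems with purely quadratic cost, we showed that the required regularity depends on the spacing of the eigenvalues. We have not treated spectra that satisfy neither \eqref{e:dense} nor a condition of Theorem~\ref{t:sparse}, and we do not know whether that theorem extends to systems with controls.

\begin{thebibliography}{99}

\bibitem{AnAR12}
D.~Angeli, R.~Amrit, and J.~B. Rawlings.
On average performance and stability of economic model predictive control.
{\em IEEE Trans. Automat. Control}, 57:1615--1626, 2012.

\bibitem{ArKP06}
D.~Z. Arov, M.~A. Kaashoek, and D.~R. Pik.
The Kalman--Yakubovich--Popov inequality for discrete time systems of infinite dimension.
{\em J. Operator Theory}, 55:393--438, 2006.

\bibitem{BaGH18}
J.~A. Ball, G.~J. Groenewald, and S.~ter Horst.
Standard versus bounded real lemma with infinite-dimensional state space II: The storage function approach.
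arXiv:1804.08505, 2018.

\bibitem{BaHK21}
J.~A. Ball, S.~ter Horst, and M.~Kurula.
The infinite-dimensional standard and strict bounded real lemmas in continuous time: The storage function approach.
arXiv:2109.05495, 2021.

\bibitem{Cher76}
P.~R. Chernoff.
Two counterexamples in semigroup theory on Hilbert space.
{\em Proc. Amer. Math. Soc.}, 56:253--255, 1976.

\bibitem{Conn76}
A.~Connes.
Classification of injective factors.
{\em Ann. of Math.}, 104:73--115, 1976.

\bibitem{Fan57}
K.~Fan.
Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations.
{\em Math. Z.}, 68:205--216, 1957.

\bibitem{Gibs80}
J.~S. Gibson.
A note on stabilization of infinite dimensional linear oscillators by compact linear feedback.
{\em SIAM J. Control Optim.}, 18:311--316, 1980.

\bibitem{Grue22}
L.~Gr\"une.
Dissipativity and optimal control: Examining the turnpike phenomenon.
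{\em IEEE Control Syst. Mag.}, 42(2):74--87, 2022.

\bibitem{GruG18}
L.~Gr\"une and R.~Guglielmi.
Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems.
{\em SIAM J. Control Optim.}, 56:1282--1302, 2018.

\bibitem{GruG21}
L.~Gr\"une and R.~Guglielmi.
On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems.
{\em Math. Control Relat. Fields}, 11:169--188, 2021.

\bibitem{GrMS21}
L.~Gr\"une, D.~Muff, and M.~Schaller.
Conditions for strict dissipativity of infinite-dimensional generalized linear-quadratic problems.
arXiv:2104.10072, 2021.

\bibitem{GPS}
L.~Gr\"une, F.~Philipp, and M.~Schaller.
Strict dissipativity for generalized linear-quadratic problems in infinite dimensions.
arXiv:2202.08178, 2022.

\bibitem{HanZ22}
Z.-J. Han and E.~Zuazua.
Slow decay and turnpike for infinite-horizon hyperbolic linear quadratic problems.
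{\em SIAM J. Control Optim.}, 60:2440--2468, 2022.

\bibitem{HasR26}
A.~Hastir and T.~Reis.
Optimal control of infinite-dimensional dissipative systems.
arXiv:2603.24507, 2026.

\bibitem{Kwap72}
S.~Kwapie\'n.
Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients.
{\em Studia Math.}, 44:583--595, 1972.

\bibitem{LikY77}
A.~L. Likhtarnikov and V.~A. Yakubovich.
The frequency theorem for continuous one-parameter semigroups.
{\em Math. USSR-Izv.}, 11:849--864, 1977.

\bibitem{LouW91}
J.-Cl. Louis and D.~Wexler.
The Hilbert space regulator problem and operator Riccati equation under stabilizability.
{\em Ann. Soc. Sci. Bruxelles S\'er. I}, 105:137--165, 1991.

\bibitem{MirS26}
A.~Mironchenko and F.~L. Schwenninger.
Quadratic ISS Lyapunov functions for linear analytic systems.
{\em Math. Control Signals Systems}, 38:885--908, 2026.

\bibitem{Pack69}
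E.~W. Packel.
A semigroup analogue of Foguel's counterexample.
{\em Proc. Amer. Math. Soc.}, 21:240--244, 1969.

\bibitem{Reis25}
T.~Reis.
The infinite-dimensional dissipation inequality.
arXiv:2508.18436, 2025.

\bibitem{RosS00}
L.~Rosier and E.~D. Sontag.
Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control.
{\em Systems Control Lett.}, 41:237--249, 2000.

\bibitem{Will71}
J.~C. Willems.
Least squares stationary optimal control and the algebraic Riccati equation.
{\em IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{Will72a}
J.~C. Willems.
Dissipative dynamical systems. I. General theory.
{\em Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\bibitem{Will72b}
J.~C. Willems.
Dissipative dynamical systems. II. Linear systems with quadratic supply rates.
{\em Arch. Rational Mech. Anal.}, 45:352--393, 1972.

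\bibitem{ZuyT26}
A.~Zuyev and E.~Tr\'elat.
Polynomial turnpike property for a class of infinite-dimensional oscillating systems.
arXiv:2603.02067, 2026.

\end{thebibliography}

\appendix
\section{Systems of affine inequalities}
The proofs of Proposition~\ref{p:abstract} and Theorem~\ref{t:sqrt} rely on the following special case of a theorem of Ky Fan \cite{Fan57}. We include the short argument.

\begin{lem}\label{l:fan}
Let $\calS$ be a non-empty compact convex subset of a topological vector space, and let $\Phi$ be a family of continuous affine functions $\calS\to\R$. Assume that every finite linear combination of members of $\Phi$ with non-negative coefficients is non-negative at some point of $\calS$. Then there is $S\in\calS$ with $\varphi(S)\ge0$ for all $\varphi\in\Phi$.
\end{lem}
\begin{proof}
By compactness it suffices to treat finitely many functions $\varphi_1,\dots,\varphi_N$. The image of $\calS$ under $(\varphi_1,\dots,\varphi_N)$ is a compact convex subset of $\R^N$. If it did not meet the closed cone $[0,\infty)^N$, strict separation would give $\lambda\in[0,\infty)^N$ with $\sum_k\lambda_k\varphi_k<0$ on all of $\calS$. This contradicts the assumption.
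\end{proof}
\end{document}
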